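# On a converse to the Hölder continuity of the value function in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L$-Lipschitz system on a bounded state space, with a Lipschitz reward and a discount factor $\gamma>1/L$, has a Hölder continuous value function with exponent $\beta=\ln(1/\gamma)/\ln L$. We study how close this is to a characterization. For every $n$ and $p>\beta/2$, we construct a single deterministic system on a Euclidean ball whose value function, composed with Lipschitz maps, yields *every* function $[0,1]^n\to[-1,1]$ with modulus of continuity at most $\delta^\beta/\ln^p(e+1/\delta)$. For $0\le p<\beta/2$, some function with this modulus arises from no deterministic system in any finite dimension. For Markov systems that are $L$-Lipschitz in expectation, this obstruction persists when $p<\min\{\beta,1-\beta\}/2$.

## I. Introduction

Evaluating a policy in reinforcement learning means approximating its value function. The choice of an approximation scheme rests on what is known about this function in advance, so one would like to know which functions can occur.

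Once the policy is fixed, a deterministic environment is a map $\Phi:S\to S$. A reward $r:S\to\mathbb R$ and a discount factor $\gamma\in(0,1)$ then give the value function
$$v(x)=\sum_{t=0}^\infty\gamma^t r(\Phi^t(x)).\tag{1}$$
Suppose that $S$ is bounded, $r$ is Lipschitz and $\Phi$ is $L$-Lipschitz with $L>1/\gamma$. Harder and Peitz [1] bound the modulus of continuity of $v$ and deduce Hölder continuity with exponent
$$\beta=\ln(1/\gamma)/\ln L\in(0,1).$$
Their examples show that the modulus can be this large. This leaves room for improvements of another kind, since value functions might have structure that general Hölder functions lack.

To examine this, we say that a system *realizes* $f:[0,1]^n\to\mathbb R$ if $f=v\circ g$ for a Lipschitz map $g:[0,1]^n\to S$. Every realized function is $\beta$-Hölder. In infinite dimensions, the converse is easy:

**Proposition 1.** *Equip $S=[-1,1]^{\mathbb N_0}$ with the metric $\sup_kL^{-k}|y_k-y_k'|$, for which the left shift is $L$-Lipschitz. Every $\beta$-Hölder $f$ is realized by the shift with a reward $r(y)=Cy_0$.*

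*Proof.* Extend $f$ to $\mathbb R^n$ by nearest-point projection and let $f_k$ be its mollification at scale $L^{-k}$, with $f_{-1}=0$. Then $|f-f_k|=O(\gamma^k)$ and $\operatorname{Lip}f_k=O(\gamma^kL^k)$. For large $C$, take $g_k=\gamma^{-k}(f_k-f_{k-1})/C$. ∎

**Remark 1.** One cannot insist that $S=[0,1]$ and $v=f$. The function $\sum_j\delta_j^\alpha\cos(\pi x/\delta_j)$, with $\delta_j=2^{-j!}$ and $0<\alpha<1$, is $\alpha$-Hölder. Its modulus $W$ equals $(2+o(1))\delta_j^\alpha$ at both $\delta_j$ and $L\delta_j$. The Bellman equation would force $W(\delta)\le C\delta+\gamma W(L\delta)$.

Proposition 1 spends one coordinate on each scale of $f$. We show that finite dimension costs exactly a power of the logarithm. Consider the functions with modulus at most $\delta^\beta/\ln^p(e+1/\delta)$ and values in $[-1,1]$.

- If $p>\beta/2$, one deterministic system in some $\mathbb R^m$ realizes all of them (Theorem 1).
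- If $0\le p<\beta/2$, one of them is realized by no deterministic system in any $\mathbb R^m$ (Theorem 2).

Thus, along a Lipschitz family of states, the hypotheses of [1] imply no property that is not shared by all Hölder functions of any larger exponent. For instance, if $\gamma^2L>1$, almost every Brownian path is the restriction of a value function to a segment. At the exponent $\beta$ itself, finite dimension does impose further structure. We leave the endpoint $p=\beta/2$ open.

Hölder estimates go back to [2], [3], and [4] contains a recent version. Examples of rough value functions appear in [1], [5], [6], [7]. These examples are specific functions, such as cusps and Weierstrass-type series. Converse results are known for optimal policies [8], for the value as a function of the discount factor [9], and for prescribed locally Lipschitz value functions [10]. We know of no earlier converse to the Hölder estimate.

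Our proofs borrow several classical ideas. The shifted grids come from Kolmogorov's superposition theorem [11]. That a normal perturbation of slope $s$ changes lengths only by $O(s^2)$ is the principle behind Nash's embeddings [12], and the branching surfaces below resemble Laakso graphs [13]. The obstruction uses the square-summability of a curve's deviations from straightness, as in [14].

*Organization.* Section II fixes the setting and Section III constructs the system. Section IV proves that the exponent $\beta/2$ is sharp. Section V treats random systems.

## II. Definitions

We fix $\gamma\in(0,1)$ and $L>1/\gamma$, so that $\gamma=L^{-\beta}$. Norms are Euclidean, $X=[0,1]^n$, and
$$W_f(\delta)=\sup\{|f(x)-f(x')|:|x-x'|\le\delta\}.$$
The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** For $p\ge0$, let $\omega_p(\delta)=\delta^\beta/\ln^p(e+1/\delta)$, and let $\mathcal F_p$ be the set of $f:X\to[-1,1]$ with $W_f\le\omega_p$.

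**Setting 1.** The state space $S$ is a bounded subset of some $\mathbb R^m$, the map $\Phi:S\to S$ is $L$-Lipschitz, $r$ is Lipschitz, and $v$ is given by (1).

We use the following known results.

- On a bounded metric space, a possibly random system with $\mathbb E\,d(\Phi_t(x),\Phi_t(x'))\le L^td(x,x')$ and a Lipschitz reward has a $\beta$-Hölder value function [1, Corollary 3].
- A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [15].
- Real-valued Lipschitz and Hölder functions extend with the same constant [16].

## III. A universal value function

**Theorem 1.** *Let $n\ge1$ and $p>\beta/2$. There is a system as in Setting 1, with $S$ a closed ball whose dimension depends only on $n,\beta,p$, such that every $f\in\mathcal F_p$ equals $v\circ g$ for some $1$-Lipschitz $g:X\to S$.*

We first describe $f$ by signs attached to grid cells. We then store these signs in surfaces that bend up or down over each cell. The system magnifies the surfaces, pays a reward for the bends that have become visible, and straightens them.

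Fix $\sigma\in(1/2,p/\beta)$ and put $N=2n+1$. Let $b\equiv1\pmod N$ be an integer with $b\ge32nN$, large in terms of $n,\beta,p$. For $k\ge0$, set
$$\ell_k=b^{-k},\quad s_k=s_0(k+1)^{-\sigma},\quad h_k=s_k\ell_k,\quad a_k=a_0\ell_k^\beta(k+1)^{-p}.$$
These will be the width, slope and height of a bend, and the value it represents. We choose $a_0\ge1$ such that $\omega_p(\sqrt n\,\ell_k)\le a_k$ for all $k$. The small constant $s_0\in(0,1)$ is chosen below.

### A. Expansion into signs

For a *color* $i\in\{1,\dots,N\}$, the *walls* of level $k$ are the hyperplanes on which some coordinate lies in $i/N+\ell_k\mathbb Z$. They cut $\mathbb R^n$ into open *cells*. Let $\delta_k^i$ be the distance to these walls, so that $\delta_k^i\le\delta_{k-1}^i$. A cell of level $k\ge1$ is *active* if $\delta^i_{k-1}\ge\ell_{k-1}/(4N)$ on it.

Since $b\equiv1\pmod N$, parallel level-$k$ walls of different colors are at least $\ell_k/N$ apart. At a given point, at most $n$ colors therefore have $\delta_k^i<\ell_k/(2N)$, and at most $n$ have $\delta_{k-1}^i<\ell_{k-1}/(2N)$. For any remaining color, the point lies in an active cell.

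Hence the $N$ functions that equal $(\delta_k^i/\ell_k-1/(4N))_+$ on active cells, and zero elsewhere, have sum at least $1/(4N)$. Dividing by this sum gives a partition of unity $\psi_k^1,\dots,\psi_k^N$. It is $\ell_{k-1}\mathbb Z^n$-periodic, and $\operatorname{Lip}\psi_k^i\le C_0/\ell_k$ with $C_0$ depending only on $n$.

**Lemma 1.** *There is an integer $J$ such that every $f\in\mathcal F_p$ has an expansion*
$$f=\sum_{k\ge1}f_k,\qquad f_k=a_k\sum_{i=1}^N\sum_{j=1}^J\varepsilon_k^{ij}\psi_k^i,\tag{2}$$
*where $\varepsilon_k^{ij}:\mathbb R^n\to\{\pm1\}$ is constant on each cell of color $i$ and level $k$.*

*Proof.* Extend $f$ by nearest-point projection and take $J\ge3\cdot2^pb^\beta$. Write $f^{(k)}=f-f_1-\dots-f_k$. We arrange inductively that
$$|f^{(k)}|\le3a_k,\qquad \operatorname{Lip}f_k\le3NC_0a_k/\ell_k.$$
The first bound holds for $k=0$. Since $a_{k-1}/a_k\le2^pb^\beta$, the oscillation of $f^{(k-1)}$ on a level-$k$ cell $Q$ is at most
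$$a_k+3\sqrt nNC_0\,a_k\sum_{l\ge1}(2^pb^{\beta-1})^l\le2a_k$$
when $b$ is large.

Choose $\lambda_Q\in\{-J,-J+2,\dots,J\}$ such that $a_k\lambda_Q$ is within $a_k$ of the value of $f^{(k-1)}$ at the center of $Q$. Writing $\lambda_Q$ as a sum of $J$ signs defines $f_k$. We have $|a_k\lambda_Q-f^{(k-1)}|\le3a_k$ on $Q$, which gives the first bound.

The function $f_k$ is Lipschitz because $\psi_k^i$ vanishes near the walls of color $i$. If $Q_i$ is the cell of color $i$ containing $x$, then $\sum_i\nabla\psi_k^i=0$ gives
$$\nabla f_k(x)=\sum_i\big(a_k\lambda_{Q_i}-f^{(k-1)}(x)\big)\nabla\psi_k^i(x)$$
almost everywhere. This gives the second bound. ∎

### B. Storing the signs

Fix a color and omit it from the notation. On an active cell of level $k$, let $U$ be the sum of the reciprocal distances to its $2n$ faces, and put $\phi_k=s_k/U$. From $1/\delta_k\le U\le2n/\delta_k$, $|\nabla U|\le U^2$ and $\|\nabla^2U\|\le2U^3$, we get
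$$\frac{s_k\delta_k}{2n}\le\phi_k\le s_k\delta_k,\qquad|\nabla\phi_k|\le s_k,\qquad\|\nabla^2\phi_k\|\le\frac{8ns_k}{\delta_k}.\tag{3}$$
Let
$$\Omega_k=\{(u,y)\in\mathbb R^n\times\mathbb R:|y|\le s_k\delta_k(u)/(4n)\}.$$
We call $y$ the *height*. For a sign pattern $\varepsilon$ that is constant on level-$k$ cells, define on $\Omega_k$
$$H_k^\varepsilon(u,y)=\big(u-y\nabla\phi_k(u),\ \varepsilon(u)(y+\phi_k(u))\big)$$
if $u$ lies in an active cell, and $H_k^\varepsilon(u,y)=(u,y)$ otherwise. The horizontal correction makes this map an isometry to first order in $s_k$.

**Lemma 2.** *The map $H_k^\varepsilon$ sends $\Omega_k$ into $\Omega_{k-1}$ and moves points by at most $\ell_k$. If $s_0$ is small, then for all $z,z'\in\Omega_k$ and all patterns $\varepsilon,\varepsilon'$,*
$$|H_k^\varepsilon z-H_k^\varepsilon z'|\le\kappa_k|z-z'|,\qquad|z-z'|\le\kappa_k|H_k^\varepsilon z-H_k^{\varepsilon'}z'|,$$
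*where $\kappa_k=1+Cs_k^2$ and $C$ depends only on $n$.*

*Proof.* We drop the index $k$ from $s,\delta,\phi$. Clearly $\Omega_k\subset\Omega_{k-1}$. Over an active cell, $u$ moves by at most $s^2\delta(u)/4$, so it stays in that cell. Moreover,
$$s\delta(u)/(4n)\le y+\phi(u)\le\tfrac54s\delta(u)\le h_k.\tag{4}$$
On an active cell, $h_k\le s_{k-1}\delta_{k-1}/(4n)$. This proves the first sentence.

Let $z=(u,y)$ and $z'=(u',y')$. If $u,u'$ do not share a cell, then $\delta(u),\delta(u')\le|u-u'|$. All heights are then $O(s|u-u'|)$, and the horizontal displacements are $O(s^2|u-u'|)$. The squared distances before and after the map are both $(1+O(s^2))|u-u'|^2$, whatever the signs. If $u,u'$ share an inactive cell, nothing moves.

Suppose they share an active cell. By (4), opposite signs only increase the distance between the images. It thus suffices to treat the map $z\mapsto z+Y(z)$, where $Y(u,y)=(-y\nabla\phi(u),\phi(u))$. For every $u''$ in the cell,
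$$|y|\,|\nabla\phi(u)-\nabla\phi(u'')|\le4s^2|u-u''|.\tag{5}$$
This follows from the Hessian bound in (3) if $|u-u''|\le\delta(u)/2$, and from the gradient bound otherwise. Consequently $|Y(z)-Y(z')|\le Cs|z-z'|$. Also,
$$\begin{aligned}\langle z-z',Y(z)-Y(z')\rangle={}&y\,[\phi(u)-\phi(u')-\nabla\phi(u)\cdot(u-u')]\\&+y'\,[\phi(u')-\phi(u)-\nabla\phi(u')\cdot(u'-u)].\end{aligned}$$
Integrating (5) along the segment bounds each term by $2s^2|u-u'|^2$ in absolute value. The squared distance between the images is therefore $(1+O(s^2))|z-z'|^2$. ∎

Since $\sigma>1/2$, we can fix $s_0$ so small that $\prod_k\kappa_k\le2$.

Fix an expansion (2) for each $f$. On the set $\mathcal X=\mathcal F_p\times X$, with elements $\mathbf x=(f,x)$, put $F_k(\mathbf x)=f_k(x)$.

**Lemma 3.** *There are pseudometrics $d_1\ge d_2\ge\cdots$ on $\mathcal X$ with the following properties.*

1. *$d_k$ is induced by a map into the flat torus $(\mathbb R/P_k\mathbb Z)^\nu$, where $\nu=(n+1)NJ$ and $\ell_{k-1}\le P_k\le2\ell_{k-1}$.*
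2. *$|F_k|\le Ca_k$ and $|F_k(\mathbf x)-F_k(\mathbf x')|\le Ca_k\,d_k(\mathbf x,\mathbf x')/h_k$.*
3. *$d_1((f,x),(f,x'))\le C|x-x'|$.*

*Proof.* Fix $(i,j)$, and let $H_k$ be the map for color $i$ and the pattern $\varepsilon_k=\varepsilon_k^{ij}$ of $f$. Define
$$\Gamma_k(\mathbf x)=\lim_{K\to\infty}H_k\circ\dots\circ H_K(x,0).$$
By Lemma 2, inserting $H_K$ changes the composition by at most $2\ell_K$. So the limit exists, is $2$-Lipschitz in $x$, and satisfies
$$\Gamma_{k+1}\in\Omega_k,\qquad\Gamma_k=H_k\Gamma_{k+1},\qquad|\Gamma_k(\mathbf x)-(x,0)|\le4\ell_k.\tag{6}$$

Reduce the $NJ$ maps $\Gamma_k$ modulo $\ell_{k-1}$, and let $d_k$ be the resulting torus distance multiplied by $\prod_{l\ge k}\kappa_l$. This gives properties 1 and 3. Heights are at most $h_k\le\ell_{k-1}/4$ in absolute value, so in each factor the torus distance is attained by a horizontal shift $q\in\ell_{k-1}\mathbb Z^n$.

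Such a shift preserves the cells of every level $l\ge k$, and preserves which of them are active. It changes only the sign patterns. Lemma 2 therefore gives, for $l\ge k$,
$$|\Gamma_{l+1}(\mathbf x)-\Gamma_{l+1}(\mathbf x')-(q,0)|\le\kappa_l\,|\Gamma_l(\mathbf x)-\Gamma_l(\mathbf x')-(q,0)|.$$
Taking $l=k$ shows $d_{k+1}\le d_k$. Iterating and using (6) shows $|x-x'-q|\le d_k(\mathbf x,\mathbf x')$ for the optimal $q$.

For property 2, the bound $|F_k|\le Ja_k$ is immediate. Compare one term $\varepsilon_k(x)\psi_k^i(x)$ of (2) with the corresponding term for $\mathbf x'$. If the signs agree or one term vanishes, the difference is at most
$$|\psi_k^i(x)-\psi_k^i(x'+q)|\le C_0d_k/\ell_k.$$
Otherwise, $x$ lies in an active cell with $\delta_k(x)>\ell_k/(4N)$. By (6), $\Gamma_{k+1}(\mathbf x)$ lies over the same cell, at horizontal distance at least $\ell_k/(8N)$ from its walls. By (4), the height of $\Gamma_k(\mathbf x)$ has sign $\varepsilon_k(x)$ and size at least $h_k/(32nN)$. The same holds for $\mathbf x'$ with the opposite sign. Hence $d_k\ge ch_k$, which suffices. ∎

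### C. The dynamics

The tori are much longer than the bends are high. To make the bends visible in a bounded state space, we coil the tori up. Write
$$\chi_h(d)=\frac{d}{\sqrt{1+d^2/h^2}}.$$
This increases in both $d$ and $h$, and lies between $\min\{d,h\}/\sqrt2$ and $\min\{d,h\}$. The next lemma is proved in the appendix.

**Lemma 4.** *For $\nu\ge1$ and $\tau>0$ there are $m'$ and $c>0$ such that, whenever $0<h\le P$, some map $E:(\mathbb R/P\mathbb Z)^\nu\to\mathbb R^{m'}$ satisfies*
$$\chi_{ch(h/P)^\tau}(d)\le|E(z)-E(z')|\le\chi_h(d)$$
*for all $z,z'$, where $d$ is their distance in the torus.*

*Proof of Theorem 1.* Put $\eta=(p-\sigma\beta)/4>0$, so that
$$a_k\le Ch_k^\beta k^{-4\eta}.\tag{7}$$
Lemma 4 with $h=h_k$ and $\tau=\eta/\sigma$ gives maps $E_k:\mathcal X\to\mathbb R^{m'}$. Their distances $D_k(\mathbf x,\mathbf x')=|E_k(\mathbf x)-E_k(\mathbf x')|$ satisfy
$$\chi_{\rho_k}(d_k)\le D_k\le\chi_{h_k}(d_k),\qquad\rho_k=c_1h_kk^{-\eta},$$
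for a constant $c_1\in(0,1)$. After a translation, $|E_k|\le h_k$.

Let $k_1=1$, and let $k_{j+1}$ be the least $k$ with $h_k\le\rho_{k_j}$. Since the $d_k$ decrease, $D_{k_{j+1}}\le D_{k_j}$. For $t\ge0$, let $k(t)$ be the least $k_j$ with
$$L^th_{k_j}\le(t+1)^{-\eta}.$$
Then $k(0)=1$, and $k(t)$ is nondecreasing and unbounded.

*A clock.* There are bounded points $\Theta_0,\Theta_1,\dots$ in a Euclidean space such that, for $t<t'$,
$$|\Theta_{t+1}-\Theta_{t'+1}|\le|\Theta_t-\Theta_{t'}|,\qquad|\Theta_t-\Theta_{t'}|\ge\frac{2(t+1)^{-\eta}}{L-1}.\tag{8}$$
To see this, take an integer $n'>1/\eta$. By the Borel–Cantelli lemma, some $\vartheta\in\mathbb R^{n'}$ has $\operatorname{dist}(t\vartheta,\mathbb Z^{n'})\ge ct^{-\eta}$ for all $t\ge1$. Let $\Theta_t$ be a large fixed multiple of
$$\big((t+1)^{-\eta},e^{2\pi\mathrm it\vartheta_1},\dots,e^{2\pi\mathrm it\vartheta_{n'}}\big).$$
The first inequality holds by convexity of $(t+1)^{-\eta}$. For the second, use the first coordinate if $t'+1\ge2(t+1)$, and the remaining coordinates otherwise.

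*The map.* Define
$$Z_t(\mathbf x)=\big(\Theta_t,\ L^tE_{k(t)}(\mathbf x)\big),\qquad\Phi(Z_t(\mathbf x))=Z_{t+1}(\mathbf x).$$
The distance between two states with the same $t$ grows by a factor of at most $L$, because $D_{k(t+1)}\le D_{k(t)}$. For $t<t'$, (8) gives
$$|Z_{t+1}(\mathbf x)-Z_{t'+1}(\mathbf x')|\le|\Theta_t-\Theta_{t'}|+2(t+1)^{-\eta}\le L|Z_t(\mathbf x)-Z_{t'}(\mathbf x')|.$$
Thus $\Phi$ is well defined and $L$-Lipschitz on this bounded set of states.

*The reward.* We pay $F_k$ at the last time $T_k$ for which $k(T_k)\le k$. That is, we set
$$r(Z_t(\mathbf x))=\gamma^{-t}\sum_{k:\,T_k=t}F_k(\mathbf x).\tag{9}$$
Let $t=T_k$, and let $k^*$ be the largest $k_j\le k$. Then $L^th_k\le L^th_{k(t)}\le1$, so $t\le Ck$. We also have $L^{t+1}h_{k^*}>(t+2)^{-\eta}$ by the choice of $t$, and $h_k>\rho_{k^*}$ by the choice of $k^*$. Hence
$$ck^{-2\eta}\le L^th_k\le1.\tag{10}$$
It follows that $k$ is comparable to $t+1$, and that (9) has $O(\ln(t+2))$ terms. By (7) and (10),
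$$\gamma^{-t}a_k\le Ck^{-4\eta},\qquad L^t\rho_k\ge ck^{-3\eta}.$$
Furthermore, $D_{k(t)}\ge D_{k^*}\ge\chi_{\rho_k}(d_k)$. Lemma 3 now gives
$$\gamma^{-t}|F_k(\mathbf x)-F_k(\mathbf x')|\le C\gamma^{-t}a_k\min\{1,d_k/\rho_k\}\le Ck^{-\eta}L^tD_{k(t)}.$$
Summing over $k$ shows that $r$ is well defined and Lipschitz on the states of time $t$, uniformly in $t$. On these states we also have $|r|\le C(t+1)^{-\eta}$. By (8), $r$ is therefore Lipschitz across different times as well.

*Conclusion.* Take a closed ball $S$ containing all the states. Extend $r$ and $\Phi$ to $S$, following the extension of $\Phi$ by the nearest-point projection onto $S$. By (9) and (2),
$$v(Z_0(f,x))=\sum_kF_k(f,x)=f(x).$$
The map $g=Z_0(f,\cdot)$ is $C$-Lipschitz, because $D_1\le d_1$. Rescaling the state space makes it $1$-Lipschitz and does not change $L$. ∎

**Corollary 1.** *Suppose $W_f\le C\omega_p$ for some $p>\beta/2$. This holds in particular if $f$ is $\alpha$-Hölder with $\alpha>\beta$. Then some system as in Setting 1 has $S\supset X\times\{0\}$ and $v(x,0)=f(x)$.*

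*Proof.* Scale the reward in Theorem 1 so that $f=\gamma\,v\circ g$. Translate the system so that its distance from $X\times\{0\}$ exceeds its diameter. Then set $\Phi(x,0)=g(x)$ and $r(x,0)=0$. ∎

## IV. Sharpness

It suffices to treat $n=1$, since one can use functions of the first coordinate. The notation of Section III is no longer needed.

Let $\mathcal D_k$ be the set of dyadic intervals of length $2^{-k}$ in $[0,1]$, and let $\Lambda_I$ be the hat function of height one on $I$. With independent uniform signs $\xi_I$, put
$$f=\sum_{k\ge0}a_k\sum_{I\in\mathcal D_k}\xi_I\Lambda_I,\qquad a_k=a_02^{-k\beta}(k+1)^{-p}.\tag{11}$$
Since
$$W_f(2^{-k})\le\sum_{l\le k}2^{l+1-k}a_l+2\sum_{l>k}a_l\le Ca_k,$$
a small $a_0$ ensures that $f\in\mathcal F_p$ for all signs. Let $\Delta_IF$ denote the value of $F$ at the midpoint of $I$ minus the mean of its values at the endpoints. Then $\Delta_If=a_k\xi_I$ for $I\in\mathcal D_k$.

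**Theorem 2.** *Let $0\le p<\beta/2$. Almost surely, no system as in Setting 1, of any dimension, realizes the function (11).*

The system may depend on the signs. We show that any realization would describe most of the $2^k$ signs of some level with $o(2^k)$ bits.

### A. Counting approximations

Say that a realization has *size* $A\in\mathbb N$ if:

- $S\subset[-A,A]^A$, after adding zero coordinates;
- $g$ and $r$ are $A$-Lipschitz;
- $v$ extends to this cube with supremum norm and $\beta$-Hölder constant at most $A$.

Every realization has a size, so we may fix $A$. Constants now depend on $A,\gamma,L,p$. All limits are taken as an integer $K$ tends to infinity, uniformly over realizations of size $A$.

Put $T=\lfloor K/\log_2L\rfloor$ and
$$u=L^{-T}\Phi^T\circ g,\qquad V(y)=\gamma^Tv(L^Ty).$$
The curve $u$ is $A$-Lipschitz and lies in a fixed cube $Q$ of side $O(2^{-K})$. The function $V$ has $\beta$-Hölder constant at most $A$. The difference $f-V\circ u$ consists of the first $T$ rewards, so its Lipschitz constant is $O((\gamma L)^T)=O(2^{K(1-\beta)})$.

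Let $\mathcal K$ be the set of integers between $(1+\frac1{4A})K$ and $(1+\frac1{2A})K$. For $k\in\mathcal K$ and $I\in\mathcal D_k$,
$$|a_k\xi_I-\Delta_I(V\circ u)|\le C2^{-k\beta}2^{-(k-K)(1-\beta)}=o(a_k).\tag{12}$$

Let $u_l$ be the piecewise linear interpolant of $u$ at the multiples of $2^{-l}$, and put $e_l=u_{l+1}'-u_l'$. The derivatives $u_l'$ form a dyadic martingale with increments $e_l$.

For $k\in\mathcal K$, set $\theta=2^{-k}/K$, so that $\theta^\beta=o(a_k)$. We discretize both $u_l$ and $V$:

- Round the coordinates of the vertices of $u_l$ toward zero to $\theta\mathbb Z$. This gives a polygon $\tilde u_l$ in $Q$ with $|\tilde u_l-u_l|\le C\theta$.
- Divide $Q$ into cubes of side comparable to $\theta$. On each one, round the central value of $V$ to $\theta^\beta\mathbb Z$. This gives a step function $\tilde V$ with $|\tilde V-V|\le C\theta^\beta$.

**Lemma 5.** *Let $k\in\mathcal K$ and $k-\log_2K\le l\le k+1$. If $u_{k+1}$ has length at most $K^{1/(1-\beta)}$, then $(\tilde V,\tilde u_l)$ belongs to a list of at most $\exp(C2^l\ln K)$ pairs. The list does not depend on the realization or the signs.*

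*Proof.* There are at most $(C2^{k-K}K)^A\le C2^{K/2}K^A$ cubes, with $e^{O(K)}$ possible values on each. There are $e^{O(K)}$ possible starting points for $\tilde u_l$. Both counts are negligible, since $l\ge K$ for large $K$.

The increments of $\tilde u_l/\theta$ form an integer vector with $A2^l$ entries, whose absolute values sum to at most $2^lK^C$. There are at most $\exp(C2^l\ln K)$ such vectors. ∎

### B. Proof of Theorem 2

Take $\tau\in(p/\beta,1/2)$ and $w=\lceil2\log_2\ln K\rceil$. The $e_l$ are orthogonal, and $\sum_l\|e_l\|_2^2\le A^2$. Hence some $k\in\mathcal K$ satisfies
$$\|u_{k+1}'-u_{k-w}'\|_2^2=\sum_{l=k-w}^k\|e_l\|_2^2\le Cw/K.$$
On $I'\in\mathcal D_{k-w}$, the two interpolants agree at the endpoints, so
$$\sup_{I'}|u_{k+1}-u_{k-w}|^2\le|I'|\int_{I'}|u_{k+1}'-u_{k-w}'|^2.$$
The intervals $I'$ on which $|u_{k+1}-u_{k-w}|$ somewhere exceeds $2^{-k}K^{-\tau}$ therefore have total length at most $C4^wwK^{2\tau-1}=o(1)$.

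For every $I\in\mathcal D_k$ inside one of the other intervals, (12) gives
$$|a_k\xi_I-\Delta_I(\tilde V\circ\tilde u_{k-w})|\le C2^{-k\beta}K^{-\tau\beta}+o(a_k)=o(a_k).$$
For large $K$, the pair $(\tilde V,\tilde u_{k-w})$ thus predicts at least three quarters of the signs of level $k$.

The curve $u$ has length at most $A$, so Lemma 5 places this pair in a list of size $\exp(C2^k/\ln K)$. By Hoeffding's inequality, a fixed pair predicts that many signs with probability at most $\exp(-2^k/8)$. A realization of size $A$ can therefore exist only within an event of probability at most
$$\sum_{k\in\mathcal K}\exp\big(C2^k/\ln K-2^k/8\big).$$
This tends to zero. A union over $A$ completes the proof. ∎

## V. Disturbance does not restore the converse

A random system averages over many trajectories, and the counting argument does not directly control such averages. We replace it by a correlation estimate.

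**Setting 2.** The state space $S\subset\mathbb R^m$ is bounded and Borel, and $r$ is Lipschitz. The jointly measurable random maps $\varphi_1,\varphi_2,\dots$ of $S$ are independent and identically distributed, with
$$\mathbb E|\varphi_1(x)-\varphi_1(x')|\le L|x-x'|.$$
We put $\Phi_t=\varphi_t\circ\dots\circ\varphi_1$ and $v(x)=\sum_t\gamma^t\,\mathbb E\,r(\Phi_t(x))$.

These Markov systems are LE-continuous in the sense of [1].

**Theorem 3.** *Let $0\le p<\min\{\beta,1-\beta\}/2$. Almost surely, no system as in Setting 2 realizes (11). In particular, if $\beta\le1/2$, the threshold $\beta/2$ is the same as for deterministic systems.*

*Proof.* We keep the notation of Section IV-A, with the random curve $u=L^{-T}\Phi_T\circ g$. The expectation $\mathbb E$ acts on the system's noise only. Now $\mathbb E|u(x)-u(x')|\le A|x-x'|$, so the length $\lambda$ of $u_{k+1}$ has $\mathbb E\lambda\le A$. Lemma 5 applies to each outcome of the noise. By the Markov property, (12) holds with $\mathbb E\,V\circ u$ in place of $V\circ u$. Writing
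$$\langle F\rangle_k=2^{-k}\sum_{I\in\mathcal D_k}\xi_I\Delta_IF,$$
we obtain
$$2^{k\beta}\,\mathbb E\langle V\circ u\rangle_k\ge cK^{-p}\qquad(k\in\mathcal K).\tag{13}$$
Choose $q\in(1,2]$ with $q\beta<1$ and $\mu:=1-1/q>2p$. This time, put $w=\lfloor\frac12\log_2K\rfloor$.

*A uniform bound on correlations.* For a fixed vector $(x_I)$ and an integer $H\ge1$,
$$\Big|\sum_I\xi_Ix_I\Big|\le3H^\mu\|x\|_q$$
except with probability $2e^{-2H}$. Indeed, following [17], split off the $H$ largest entries, which contribute at most $H^\mu\|x\|_q$. The rest have Euclidean norm at most $H^{1/2-1/q}\|x\|_q$, and Hoeffding's inequality applies to them.

Take $H=\lceil C2^l\ln K\rceil$ and a union bound over the lists of Lemma 5. With probability $1-o(1)$ over the signs,
$$|\langle F\rangle_k|\le C(2^{l-k}\ln K)^\mu\Big(2^{-k}\sum_{I\in\mathcal D_k}|\Delta_IF|^q\Big)^{1/q}\tag{14}$$
holds for all $k\in\mathcal K$ and all functions of the following two kinds that are built from listed pairs:

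- $F=\tilde V\circ\tilde u_{l+1}-\tilde V\circ\tilde u_l$ with $k-w\le l\le k$, noting that $\tilde u_{l+1}$ determines $\tilde u_l$;
- $F=\tilde V\circ\tilde u_l$ with $l=k-w$.

Fix such signs. We show that (13) fails for every realization of size $A$.

*Telescoping.* Put $M_l=\int_0^1|e_l|^{q\beta}$. On each interval of $\mathcal D_l$, the function $|e_l|$ is constant and $|u_{l+1}-u_l|\le2^{-l}|e_l|$. For the first kind of $F$, the last factor in (14) is therefore at most $C(2^{-l\beta}M_l^{1/q}+\theta^\beta)$. For the second kind, Jensen's inequality and $q\beta<1$ bound it by $C(2^{-k\beta}\lambda^\beta+\theta^\beta)$.

These functions sum to $\tilde V\circ\tilde u_{k+1}$, which is within $C\theta^\beta$ of $V\circ u$ at the multiples of $2^{-k-1}$. If $\lambda\le K^{1/(1-\beta)}$, we conclude that
$$2^{k\beta}|\langle V\circ u\rangle_k|\le C\ln K\Big(K^{-\mu/2}\lambda^\beta+K^{(\beta-\mu)_+/2}\sum_{l=k-w}^kM_l^{1/q}+K^{-\beta}\Big).\tag{15}$$
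If $\lambda>K^{1/(1-\beta)}$, the Hölder continuity of $V$ bounds the left side by $C\lambda^\beta\le C\lambda/K$.

*Averaging over levels.* Burkholder's inequality [18] states that a real martingale bounded by $A$ in $L^1$ has a square function exceeding $s$ with probability at most $CA/s$. Apply it to the coordinates of $u_l'$, on the product of $[0,1]$ with the noise space. Since $q\beta<1$,
$$\mathbb E\int_0^1\Big(\sum_l|e_l|^2\Big)^{q\beta/2}\le C.$$
Hölder's inequality gives $K^{-1}\sum_{l\le2K}\mathbb EM_l\le CK^{-q\beta/2}$. Jensen's inequality then gives
$$K^{-1}\sum_{l\le2K}\mathbb EM_l^{1/q}\le CK^{-\beta/2}.$$
Take expectations in (15), add the contribution of large $\lambda$, and average over $k\in\mathcal K$. Together with (13), this yields
$$K^{-p}\le C(\ln K)^2K^{-\min\{\beta,\mu\}/2},$$
which is false for large $K$. Letting $K\to\infty$ and taking a union over $A$ finishes the proof. ∎

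## VI. Conclusion

Along Lipschitz families of states, Hölder continuity describes the value functions of finite-dimensional deterministic Lipschitz systems up to a logarithmic factor, whose critical power is $\beta/2$. Above this power, one value function contains every function of the given modulus. Below it, a random function is almost surely not realized. When $\beta\le1/2$, Markov disturbances do not move the threshold.

We have not determined the endpoint $p=\beta/2$, the threshold for random systems with $\beta>1/2$, or the least dimension in Theorem 1.

## Appendix

*Proof of Lemma 4.* By scaling, assume $P=1$. Take an integer $M\ge1/\tau$, and let $B\ge2$ be the least integer with $B^M\ge\sqrt\nu/h$. Then $B^{M+1}\le Ch^{-1-\tau}$. Put $w_0=B^M$ and $w_j=B^M+B^{j-1}$ for $1\le j\le M$. Map $\mathbb R/\mathbb Z$ into $\mathbb C^{M+1}$ by
$$s\mapsto\frac1{\sqrt{M+1}}\Big(\frac{e^{2\pi\mathrm iw_js}}{2\pi w_j}\Big)_{j=0}^M.$$
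Points at distance $d\in[0,1/2]$ have images at squared distance
$$G(d)=\frac1{M+1}\sum_{j=0}^M\frac{\sin^2(\pi w_jd)}{\pi^2w_j^2}.$$
We claim that
$$\frac{d^2}{1+CB^{2M+2}d^2}\le G(d)\le\frac{d^2}{1+B^{2M}d^2}.\tag{16}$$
The upper bound follows from $\sin^2x\le x^2/(1+x^2/3)$, which holds for all real $x$. For $d\le B^{-M}/4$, the lower bound follows from $\sin^2x\ge x^2/(1+x^2)$ on $[0,\pi/2]$.

Let $d>B^{-M}/4$, and suppose that every $w_jd$ is within $1/(8B)$ of an integer. Then $B^jd$ is within $1/(4B)$ of an integer for $0\le j\le M$. Induction on $j$ gives $B^jd\le1/(4B)$, which is false for $j=M$. So some $w_jd$ is farther than $1/(8B)$ from the integers, and $G(d)\ge cB^{-2M-2}$. This proves (16).

Let $E$ apply this map to each of the $\nu$ coordinates. We sum (16), using subadditivity of $s\mapsto s/(1+as)$ for the lower bound and its concavity for the upper bound. For points at torus distance $d$, this gives
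$$\frac{d^2}{1+CB^{2M+2}d^2}\le|E(z)-E(z')|^2\le\frac{d^2}{1+B^{2M}d^2/\nu}.$$
The choice of $B$ gives the assertion. ∎
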